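# OPERATOR REGULARIZATION IS A UNIVERSAL STABILIZATION METHOD FOR LIPSCHITZ CONVEX AND SADDLE POINT PROBLEMS ON BOUNDED SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a bounded convex subset of a Banach space. Suppose that, for every accuracy, some rule returns an approximately feasible point of each polytope in $C$ and is uniformly insensitive to small perturbations of the polytope. We prove that $C$ then carries a bounded uniformly monotone operator. Hence, if any uniformly stable method exists on $C$, the Browder–Tikhonov regularization is one, for all Lipschitz convex and convex-concave problems with weakly compact convex constraint sets. We characterize the sets in question by means of exchangeable pairs. For the powers of a unit ball with the mean norm, the same criterion gives, up to absolute constants, the best stability modul of a selection that is uniform in the number of factors. As an application, the probability measures on $\mathbb R^k$ can be stabilized for the discrepancy over any semialgebraic family of sets. For half-spaces this cannot be done by exact minimization with an added penalty, and for general families finite Vapnik–Chervonenkis dimension is not sufficient.

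2020 *Mathematics Subject Classification:* 49K40, 90C31, 47H05, 47J06, 46B20, 54C65.

*Key words:* stabilization methods, Hadamard well-posedness, uniformly monotone operators, saddle point problems, selections, reversible Markov chains, discrepancy.

**1. Introduction.** The solutions of a convex program may jump under an arbitrarily small change of its data. Regularization gives up a little accuracy in order to remove this defect [7, 21]. Mentagui [14] studies the general scheme $f+\epsilon g+h_\epsilon$ for minimization and saddle point problems, and proves selection principles, expansions of the optimal value and well-posedness results for it. His motivation is robustness: the computed solution should change little when the model is perturbed.

Those results treat one problem at a time. When the true problem is unknown, one needs a bound on this change that is the same for a whole class of problems. Two questions then come before the choice of a particular scheme. On which feasible sets does a uniformly stable method exist at all? Is there one scheme that succeeds whenever some method does?

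The classical results give sufficient conditions. One may add a small multiple of a uniformly convex function or, following Browder [5] (see also [1]), of a uniformly monotone operator. The first possibility is well understood. A unit ball carries a bounded uniformly convex function exactly when the space is superreflexive [11, 16], and Raja [18] treats general convex sets. In the negative direction, no selection is uniformly continuous on *all* bounded closed convex subsets of an infinite-dimensional space [17] (see also [3]), so we work inside a fixed bounded set. The closest universality theorem known to us is that of Srebro, Sridharan and Tewari [20]. It concerns regret in online optimization, and extracts a convex regularizer from a martingale inequality. Stability under deletion of a random observation, which is a different requirement, is studied in [19].

We answer both questions. Our central result, Theorem 4.1, starts from an arbitrary stable rule on a bounded convex set and produces a bounded uniformly monotone operator. The rule need not be continuous or measurable, and it only has to find approximately feasible points of polytopes. The resulting operator stabilizes all Lipschitz convex and convex-concave problems with weakly compact convex constraints. The sets on which this happens are those in which a reversible random walk with small drift must have small steps. The operator is obtained by compactness, and we do not claim that it is continuous or computable.

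The main difficulty is to turn a random walk with small drift and large steps into a family of problems that defeats *every* rule. We run the walk until a certain scalar martingale has settled, place copies of it along the edges of a regular tree, and wrap this tree onto a finite set. Local convex hulls then vary slowly, but no choice of points in them does. The wrapping construction is of the kind used by Bowen [4] and Elek [10]. Reversible chains entered Banach space geometry through Ball's Markov type and cotype [2, 13], and nontrivial Markov type has recently been shown to force superreflexivity [15]. In contrast, our condition holds on many convex sets that are not relatively weakly compact.

Section 2 contains the definitions and two lemmas, and Section 3 the stability estimate for operator regularization. The characterization is proved in Section 4. Section 5 shows that operator regularization has the optimal order of stability on powers of a unit ball. In Section 6 we apply the criterion to probability measures. Section 7 shows that penalties are not universal and gives a set on which every method fails.

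**2. Notations and preliminaries.** Throughout, $X$ is a real Banach space with closed unit ball $B_X$, and $C$ is a nonempty bounded convex subset of $X$. After scaling we assume $C\subseteq B_X$. A polytope is the convex hull of a nonempty finite set, and $d_H$ is the Hausdorff distance.

A *problem* on $C$ is a pair $(\varphi,D)$, where $D\subseteq C$ is nonempty, convex and weakly compact, and $\varphi:C\times C\to\mathbb R$ is convex and 1-Lipschitz in its first variable with $\varphi(x,y)=-\varphi(y,x)$. An *$\epsilon$-solution* is a point $x\in D$ such that $\varphi(x,y)\le\epsilon$ for all $y\in D$. The distance between two problems is
$$\max\Big(\sup_{C\times C}|\varphi-\varphi'|,\ d_H(D,D')\Big).$$
The choice $\varphi(x,y)=f(x)-f(y)$ gives the minimization of $f$ on $D$. On a product, a multiple of $K(x_1,y_2)-K(y_1,x_2)$ gives the saddle point problem for a Lipschitz convex-concave function $K$, with accuracy measured by the duality gap.

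**Definition 2.1.** *The set $C$ is stabilizable if, for every $\epsilon>0$, some uniformly continuous map assigns an $\epsilon$-solution to each problem on $C$.*

**Definition 2.2.** *A selection assigns a point $s(D)\in D$ to each polytope $D\subseteq C$. We put*
$$\operatorname{osc}(s,\delta)=\sup\{\|s(D)-s(D')\|: d_H(D,D')\le\delta\},\qquad \sigma_C(\delta)=\inf_s\operatorname{osc}(s,\delta).$$

**Definition 2.3.** *For $T:C\to X^*$ and $r\ge0$ put*
$$\omega_T(r)=\inf\{\langle Tx-Ty,x-y\rangle: x,y\in C,\ \|x-y\|\ge r\},$$
*with $\inf\varnothing=+\infty$. The operator $T$ is monotone if $\omega_T\ge0$, and uniformly monotone if $\omega_T(r)>0$ for all $r>0$.*

An *exchangeable pair* $(Z_0,Z_1)$ in $C$ is a random pair whose law $\pi$ is finitely supported and symmetric. We extend it to the stationary reversible Markov chain $(Z_t)_{t\ge0}$ with this two-dimensional law.

**Definition 2.4.** *The jump and the drift of the pair are*
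$$J(\pi)=\mathbb E\|Z_1-Z_0\|,\qquad \Delta(\pi)=\mathbb E\big\|\mathbb E[Z_1|Z_0]-Z_0\big\|=\sum_x\Big\|\sum_y\pi(x,y)(y-x)\Big\|.$$
*For $\theta\ge0$ we put $\lambda_C(\theta)=\sup\{J(\pi):\Delta(\pi)\le\theta\}$.*

Since $J$ is linear and $\Delta$ is convex in $\pi$, the function $\lambda_C$ is nonnegative, nondecreasing and concave. In particular $\lambda_C(a\theta)\le a\lambda_C(\theta)$ for $a\ge1$. Both $J$ and $\Delta$ are continuous in the weights of $\pi$. We fix functionals $\chi(x,y)\in B_{X^*}$ such that
$$\langle\chi(x,y),y-x\rangle=\|y-x\|,\qquad \chi(y,x)=-\chi(x,y).$$

The first lemma is the usual energy increment argument.

**Lemma 2.5.** *Let $K\ge2$ and $L\ge1$ be integers. Let $(\xi_t)_{t\ge1}$ take values in a Euclidean unit ball, be adapted to a filtration $(\Sigma_t)$, and satisfy*
$$\mathbb E\big|\mathbb E[\xi_{t+1}|\Sigma_t]-\xi_t\big|\le\theta:=\frac1{2LK^L}.$$
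*Then there is $n\le K^{L-1}$ such that $\mathbb E|\xi_t-\xi_n|^2\le2/L$ for $n\le t\le Kn$.*

Proof. Put $q_t=\mathbb E|\xi_t|^2\in[0,1]$. For $s\le t$,
$$\mathbb E|\xi_t-\xi_s|^2=q_t-q_s-2\mathbb E\langle\xi_s,\xi_t-\xi_s\rangle\le q_t-q_s+2(t-s)\theta.$$
Some $n\in\{1,K,\dots,K^{L-1}\}$ satisfies $q_{Kn}-q_n\le1/L$. Adding the inequalities for the pairs $(n,t)$ and $(t,Kn)$ gives $\mathbb E|\xi_t-\xi_n|^2\le1/L+2K^L\theta$. □

Let $\Gamma$ be the free product of $d$ groups of order two, with generators denoted by $1,\dots,d$. Its elements are the words without two equal consecutive letters. We write $e$ for the empty word, $|g|$ for the length of $g$, and $\Gamma_N=\{g:|g|\le N\}$, so that $|\Gamma_N|\le(d+1)^N$. Joining $g$ to $gi$ makes $\Gamma$ a $d$-regular tree with root $e$.

The *tree-indexed chain* $(Y_g)_{g\in\Gamma}$ of an exchangeable pair is obtained by drawing $Y_e$ from the law of $Z_0$ and making an independent step of the chain along each edge leading away from the root. By reversibility, its law is invariant under the automorphisms of the tree. The next lemma realizes it locally on a finite set (compare [4, 10]).

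**Lemma 2.6.** *If $\pi$ has rational weights and $N\ge1$, there are a finite set $W$ with a right action of $\Gamma$ and a map $\ell:W\to C$ such that, for $w$ uniformly distributed on $W$, the family $(\ell(wg))_{g\in\Gamma_N}$ has the law of $(Y_g)_{g\in\Gamma_N}$.*

Proof. The latter law has rational weights. It is therefore the law of some maps $\ell_g:W\to C$, $g\in\Gamma_N$, on a finite set with the uniform measure.

Fix a generator $i$. The automorphism $g\mapsto ig$ preserves the set $O=\Gamma_N\cap i\Gamma_N$, which contains $\Gamma_{N-1}$. Partition $W$ according to the configuration $c=(\ell_g(w))_{g\in O}$. By invariance, the classes of $c$ and of $c'=(c_{ig})_{g\in O}$ have the same cardinality. Exchange them by a bijection and its inverse if $c\ne c'$, and use the identity if $c=c'$. This defines an involution $w\mapsto wi$ with
$$\ell_g(wi)=\ell_{ig}(w),\qquad g\in O.$$
These involutions define an action of $\Gamma$, and induction on $|g|\le N$ gives $\ell_e(wg)=\ell_g(w)$. Take $\ell=\ell_e$. □

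**3. Operator regularization in the sense of Browder and Tikhonov.** This section adapts Browder's method [5] to our setting. We use Minty's form of the variational inequality, which requires no continuity of the operator.

**Definition 3.1.** *Let $T:C\to B_{X^*}$ be monotone and $0<\epsilon\le1$. A regularized solution of $(\varphi,D)$ is a point $x\in D$ such that*
$$\varphi(x,y)+\epsilon\langle Ty,x-y\rangle\le0\qquad\forall\,y\in D.\tag{3.1}$$

**Theorem 3.2.** (1) *Regularized solutions exist, and they are $2\epsilon$-solutions.*

(2) *Let $x,x'$ be regularized solutions of two problems at distance at most $\delta$. If $3\delta<\epsilon\,\omega_T(r)$, then $\|x-x'\|\le3r+2\delta$.*

(3) *If $T$ is uniformly monotone, the regularized solution $x_\epsilon$ is unique and is a uniformly continuous function of the problem. As $\epsilon\to0$, it converges in norm to an exact solution.*

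Proof. (1) For each $y$, inequality (3.1) defines a closed convex subset of $D$. By weak compactness it suffices to satisfy it for finitely many points $y_1,\dots,y_k$. The numbers $a_{ij}=\varphi(y_i,y_j)+\epsilon\langle Ty_j,y_i-y_j\rangle$ satisfy $a_{ij}+a_{ji}\le0$. The minimax theorem therefore gives a probability vector $p$ with $\sum_ip_ia_{ij}\le0$ for all $j$, and $x=\sum p_iy_i$ is the required point. The accuracy follows from $\|x-y\|\le2$.

(2) Choose $z\in D$ and $z'\in D'$ with $\|z-x'\|\le\delta$ and $\|z'-x\|\le\delta$. Put $y=(2x+z)/3$ and $y'=(2x'+z')/3$. By concavity in the second variable,
$$\varphi(x,y)+\varphi'(x',y')\ge\tfrac13\big(\varphi(x,z)+\varphi'(x',z')\big)\ge-\delta.$$
The vector $x-y$ is within $\delta$ of $y-y'$, and $x'-y'$ is within $\delta$ of $y'-y$. Adding (3.1) for $(x,y)$ and for $(x',y')$ gives
$$\epsilon\langle Ty-Ty',y-y'\rangle\le\delta+2\epsilon\delta\le3\delta.$$
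Hence $\|y-y'\|<r$, while $\|x-x'\|\le3\|y-y'\|+2\delta$.

(3) Uniqueness and uniform continuity follow from (2). The set $S$ of exact solutions is convex and weakly compact, and it contains every weak cluster point of $(x_\epsilon)$ as $\epsilon\to0$. For $s\in S$ and $y=(x_\epsilon+s)/2$ we have $\varphi(x_\epsilon,y)\ge\frac12\varphi(x_\epsilon,s)\ge0$. So (3.1) gives $\langle Ty,y-s\rangle\le0$, and
$$0\le\omega_T(\|x_\epsilon-s\|/2)\le\tfrac12\langle Ts,s-x_\epsilon\rangle.$$
Suppose that $x_{\epsilon_n}\to\bar x$ weakly, with $\epsilon_n\to0$. Taking $s=\bar x$ shows that the convergence holds in norm. Taking an arbitrary $s$ shows that $\bar x$ is the unique regularized solution of $(0,S)$. Weak sequential compactness completes the proof. □

**4. Characterization of stabilizable sets.** We now prove the converse.

**Theorem 4.1.** *For a nonempty convex set $C\subseteq B_X$ the following assertions are equivalent:*

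(i) *$C$ is stabilizable.*

(ii) *For every $\epsilon>0$ there are $\delta>0$ and a map $s$ from the polytopes in $C$ to $X$ such that $\operatorname{dist}(s(D),D)\le\epsilon$, and $\|s(D)-s(D')\|\le\epsilon$ whenever $d_H(D,D')\le\delta$.*

(iii) *$\lambda_C(\theta)\to0$ as $\theta\to0$.*

(iv) *There is a uniformly monotone operator $T:C\to B_{X^*}$.*

*If $C$ is weakly compact, they are also equivalent to:*

(v) *For every $\epsilon>0$ there are $\delta>0$ and a choice of an $\epsilon$-minimizer $x(f)$ of each convex 1-Lipschitz function $f:C\to\mathbb R$, such that $\|x(f)-x(f')\|\le\epsilon$ whenever $\sup_C|f-f'|\le\delta$.*

The proof rests on two propositions. Their constants depend on neither $X$ nor $C$, so they also give dimension-free information in finite dimensions.

**Proposition 4.2.** *For all $\delta,\eta>0$ there is $\theta>0$, depending only on $\delta$ and $\eta$, such that*
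$$\lambda_C(\theta)\le2\sigma_C(\delta)+\eta.$$

Proof. Choose integers $N\ge2/\delta$, then $d$, then $L$, so that
$$\frac3d+\sqrt{\frac{8\log|\Gamma_N|}d}+\sqrt{\frac{2|\Gamma_N|}L}+\frac1L\le\frac\eta2.\tag{4.1}$$
This is possible because $\log|\Gamma_N|\le N\log(d+1)$. Put $\theta=1/(4L(N+1)^L)$. By approximation, it suffices to show that $J\le2\operatorname{osc}(s,\delta)+\eta$ for every selection $s$ and every pair with rational weights, jump $J$ and drift $\Delta\le2\theta$.

*Step 1. Choice of a time scale.* Put
$$\psi=\tfrac12\big(\chi(Z_0,Z_1)-\mathbb E[\chi(Z_0,Z_1)|Z_0]\big),\qquad \xi_t=\langle\psi,Z_t\rangle\quad(t\ge1).$$
Then $\|\psi\|\le1$ and $\mathbb E[\psi|Z_0]=0$, whence
$$\mathbb E\xi_1=\mathbb E\langle\psi,Z_1-Z_0\rangle\ge(J-\Delta)/2.$$
The Markov property gives $\mathbb E|\mathbb E[\xi_{t+1}|Z_0,\dots,Z_t]-\xi_t|\le\Delta$ for $t\ge1$. By Lemma 2.5 with $K=N+1$, there is $n\le(N+1)^{L-1}$ such that
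$$\mathbb E\xi_n\ge\frac J2-n\Delta\ge\frac J2-\frac1L,\qquad \mathbb E|\xi_{(k+1)n}-\xi_n|^2\le\frac2L\quad(0\le k\le N).$$

*Step 2. An antisymmetric kernel.* On the support of the law of $(Z_0,Z_n)$ define
$$\Psi(x,y)=\mathbb E[\psi|Z_0=x,Z_n=y],\qquad\Theta(x,y)=\Psi(y,x)-\Psi(x,y),$$
and put $b(x)=\mathbb E[\psi|Z_n=x]$. Then $\Theta$ is antisymmetric, $\|\Theta\|\le2$ and $\|b\|\le1$. Reversibility and $\mathbb E[\psi|Z_0]=0$ give
$$\mathbb E[\Theta(Z_0,Z_n)|Z_0]=b(Z_0).\tag{4.2}$$
By the Markov property, $\mathbb E[\psi|Z_n,Z_t]=b(Z_n)$ for $t\ge n$. Step 1 and Jensen's inequality therefore yield
$$\mathbb E\langle b(Z_n),Z_n\rangle\ge\frac J2-\frac1L,\qquad \mathbb E\langle b(Z_n),Z_{(k+1)n}-Z_n\rangle^2\le\frac2L\quad(0\le k\le N).\tag{4.3}$$

*Step 3. Passage to a finite set.* Apply Lemma 2.6 to the exchangeable pair $(Z_0,Z_n)$. From now on $\mathbb E$ is the average over $w\in W$. Put
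$$\beta(w)=\frac1d\sum_{i=1}^d\Theta(\ell(w),\ell(wi)).$$
For $g\in\Gamma_N$, the number $\langle\beta(w)-b(\ell(w)),\ell(wg)\rangle$ is the mean of the $d$ variables
$$\zeta_i=\langle\Theta(\ell(w),\ell(wi))-b(\ell(w)),\ell(wg)\rangle,\qquad|\zeta_i|\le3.$$
Discard the index $i$ equal to the first letter of $g$, if there is one. Given $\ell(w)$ and $\ell(wg)$, the remaining $\zeta_i$ are independent, are centered by (4.2), and range over intervals of length 4. By Hoeffding's lemma their sum $V$ satisfies $\mathbb E\exp(tV/d)\le\exp(2t^2/d)$ for all real $t$. The standard bound for the maximum of subgaussian variables gives
$$\mathbb E\max_{g\in\Gamma_N}\langle b(\ell(w))-\beta(w),\ell(wg)\rangle\le\frac3d+\sqrt{\frac{8\log|\Gamma_N|}d}.$$
Next, $(\ell(w),\ell(wg))$ has the law of $(Z_n,Z_{(|g|+1)n})$. Bounding a maximum of squares by their sum, we obtain from (4.3)
$$\mathbb E\max_{g\in\Gamma_N}|\langle b(\ell(w)),\ell(wg)-\ell(w)\rangle|\le\sqrt{\frac{2|\Gamma_N|}L}.$$
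With (4.1) and the first part of (4.3), these two estimates give
$$\mathbb E\min_{g\in\Gamma_N}\langle\beta(w),\ell(wg)\rangle\ge\frac{J-\eta}2.\tag{4.4}$$

*Step 4. The polytopes.* Put
$$Q_k(w)=\operatorname{conv}\{\ell(wg):|g|\le k\},\qquad D_w=\frac1N\sum_{k=1}^NQ_k(w)\subseteq Q_N(w).$$
We have $Q_k(wi)\subseteq Q_{k+1}(w)$. So if $a_k\in Q_k(wi)$, the point $\frac1N\sum_{k\le N}a_k$ is within $2/N$ of the point $\frac1N(\ell(w)+\sum_{k<N}a_k)$ of $D_w$. By symmetry, $d_H(D_w,D_{wi})\le2/N\le\delta$.

Let $p(w)=s(D_w)$. The involution $w\mapsto wi$ preserves the uniform measure and $\Theta$ is antisymmetric. Hence
$$\mathbb E\langle\beta(w),p(w)\rangle=\frac1{2d}\sum_{i=1}^d\mathbb E\langle\Theta(\ell(w),\ell(wi)),p(w)-p(wi)\rangle\le\operatorname{osc}(s,\delta).$$
Since $p(w)\in Q_N(w)$, the left side is at least $(J-\eta)/2$ by (4.4). □

**Proposition 4.3.** *Let $\theta>0$ and $r=4(\lambda_C(\theta)+\theta)$. There is a monotone operator $T:C\to B_{X^*}$ with $\omega_T(r)\ge2\theta$.*

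Proof. *Step 1.* We show that every symmetric finitely supported probability $\pi$ on $C\times C$ satisfies
$$\Delta(\pi)\ge\theta M,\qquad\text{where }M=\pi\{(x,y):\|x-y\|\ge r\}.\tag{4.5}$$
Long steps may be rare, so we first speed up the chain. Suppose that $M>0$ and $\theta':=\Delta(\pi)/M<\theta$. Put
$$m(x)=\sum_{y:\|y-x\|\ge r}\pi(x,y),\qquad c(x)=m(x)+\sum_y\pi(x,y).$$
Start a walk $(Y_t)$ with law $m/M$. At $x$ it halts forever with probability $m(x)/c(x)$, and moves to $y$ with probability $\pi(x,y)/c(x)$. It visits only the connected components of $\pi$ on which $m\not\equiv0$, so it halts in finite expected time at a point $Y_\infty$. The probability of following $x_0,\dots,x_k$ and then halting is
$$\frac{m(x_0)\,m(x_k)\prod_{j<k}\pi(x_j,x_{j+1})}{M\prod_{j\le k}c(x_j)}.$$
This is unchanged when the path is reversed, so $(Y_0,Y_\infty)$ is exchangeable.

The expected number $G(x)$ of decisions taken at $x$ is the unique solution, on these components, of
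$$G(y)=\frac{m(y)}M+\sum_xG(x)\frac{\pi(x,y)}{c(x)}.$$
Thus $G=c/M$. The mean displacement of a decision at $x$ is $\sum_y\pi(x,y)(y-x)/c(x)$, so the expected sum of the norms of all mean displacements is at most $\theta'$. For every stopping time $\tau$ it follows that
$$\mathbb E\big\|\mathbb E[Y_\infty|\Sigma_\tau]-Y_\tau\big\|\le\theta',\tag{4.6}$$
where $(\Sigma_t)$ records the starting point and the decisions. With $\tau=0$ we see that $(Y_0,Y_\infty)$ has drift at most $\theta'$.

At every state, halting and making a step of length at least $r$ have the same probability. Such a step therefore occurs with probability $1/2$, and one of its endpoints is at distance at least $r/2$ from $Y_0$. Let $\tau$ be the first time at which $\|Y_t-Y_0\|\ge r/2$ or the walk has halted. By (4.6),
$$\frac r4\le\mathbb E\|Y_\tau-Y_0\|\le\mathbb E\|Y_\infty-Y_0\|+\theta'<\lambda_C(\theta)+\theta.$$
This contradiction proves (4.5).

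*Step 2.* Let $F\subseteq C$ be finite. For a symmetric probability $\pi$ on $F\times F$ and $T\in(B_{X^*})^F$, put
$$\Lambda(\pi,T)=\sum_{x,y}\pi(x,y)\Big(\langle Tx-Ty,x-y\rangle-2\theta\,1_{\{\|x-y\|\ge r\}}\Big).$$
By symmetry and (4.5), $\max_T\Lambda(\pi,T)=2\Delta(\pi)-2\theta M\ge0$. The minimax theorem, with the weak\* topology, gives one $T$ such that $\Lambda(\pi,T)\ge0$ for all $\pi$. This means that
$$\langle Tx-Ty,x-y\rangle\ge2\theta\,1_{\{\|x-y\|\ge r\}}\qquad\forall\,x,y\in F.$$
These conditions are closed in the compact space $(B_{X^*})^C$. Hence they can be met simultaneously for all $x,y\in C$. □

Proof of Theorem 4.1. For (i)⇒(ii), take $\varphi=0$.

(ii)⇒(iii). Replacing $s(D)$ by a nearest point of $D$ gives $\sigma_C(\delta)\le3\epsilon$. Now apply Proposition 4.2.

(iii)⇒(iv). Let $T_k$ be given by Proposition 4.3 with $\theta=1/k$. The corresponding radii tend to zero, so $T=\sum_{k\ge1}2^{-k}T_k$ is uniformly monotone.

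The implication (iv)⇒(i) is Theorem 3.2. If $C$ is weakly compact, (i) with $D=C$ gives (v). Finally, (v) applied to the functions $f=\operatorname{dist}(\cdot,D)$ gives (ii). □

**Corollary 4.4.** *If $C_1$ and $C_2$ satisfy* (ii), *then $C_1\times C_2$, with the norm $(\|x_1\|+\|x_2\|)/2$, is stabilizable. For Lipschitz convex-concave functions on products of weakly compact convex subsets, the regularized solutions converge in norm to a saddle point.*

Proof. If $T_1$ and $T_2$ are given by (iv), then $(x_1,x_2)\mapsto\frac12(T_1x_1,T_2x_2)$ is uniformly monotone. Apply Theorem 3.2. □

**5. Optimality of operator regularization.** The number $\theta$ in Proposition 4.2 is roughly doubly exponentially small in $1/\delta$. This loss disappears when a method has to handle any number of blocks, as in programs with one decision for each scenario. Let $X\ne\{0\}$ and $B=B_X$, and give $X^m$ the mean norm $\frac1m\sum_i\|x_i\|$.

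**Theorem 5.1.** *For $0<\delta\le1$,*
$$\frac13\lambda_B(\delta)\le\sup_{m\ge1}\sigma_{B^m}(\delta)\le50\,\lambda_B(\delta).$$
*Moreover, given $\delta$, $m$ and $0<\epsilon\le1$, there is a monotone operator for which the regularized solutions of two problems on $B^m$ at distance at most $\delta$ are within $50\lambda_B(\delta)/\epsilon$ of each other.*

Proof. *The upper bounds.* The coordinates of an exchangeable pair in $B^m$ are exchangeable pairs. Their jumps average to the jump of the pair, and their drifts average to at most its drift. By concavity, $\lambda_{B^m}\le\lambda_B$. Swapping two points at distance $\delta$ shows that $\lambda_B(\delta)\ge\delta$. Proposition 4.3 with $\theta=2\delta/\epsilon$ and Theorem 3.2(2) now give the bound
$$12\big(\lambda_B(2\delta/\epsilon)+2\delta/\epsilon\big)+2\delta\le50\lambda_B(\delta)/\epsilon.$$
Taking $\varphi=0$ and $\epsilon=1$ yields a selection.

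*The lower bound.* By mixing with a constant pair and approximating, it suffices to prove $\sup_m\sigma_{B^m}(\delta)\ge J/3$ for a pair in $B$ with rational weights, jump $J$ and drift $\Delta<\delta$.

For a state $x$ put $\bar x=\mathbb E[Z_1|Z_0=x]$, $\kappa=\|x-\bar x\|/2\le1$ and
$$A_x(z)=x+(1-\kappa)(z-\bar x).$$
Then $A_x(\bar x)=x$. If $\kappa=0$, the map $A_x$ is the identity. Otherwise $A_x(z)=\kappa v+(1-\kappa)z$, where $v=\bar x+(x-\bar x)/\kappa\in3B$. In both cases $A_x$ maps $3B$ into itself and moves its points by at most $3\|x-\bar x\|$.

Choose $N$ with $\Delta+2/N\le\delta$, take any $d$, and apply Lemma 2.6 to the given pair. We work in $X^W$ with the mean norm, on which $(\tau_iU)(w)=U(wi)$ is an isometric involution. Define $U_g\in(3B)^W$ by
$$U_e=\ell,\qquad U_{ig}(w)=A_{\ell(w)}\big(U_g(wi)\big)\quad\text{if }|ig|>|g|.$$
Then $\|\tau_iU_g-U_{ig}\|\le3\Delta$ when $|ig|>|g|$. Applying $\tau_i$ gives the same inequality in the other case. As in Step 4 of Proposition 4.2, the polytope
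$$D=\frac1{3N}\sum_{k=1}^N\operatorname{conv}\{U_g:|g|\le k\}\subseteq B^W$$
therefore satisfies $d_H(D,\tau_iD)\le\Delta+2/N\le\delta$.

Let $s$ be a selection on $B^W$, let $\mathsf G$ be the finite group generated by the $\tau_i$, and put
$$p=\frac1{|\mathsf G|}\sum_{\gamma\in\mathsf G}\gamma^{-1}s(\gamma D)\in D.$$
The same formula with $\tau_iD$ in place of $D$ gives $\tau_ip$, so $\|p-\tau_ip\|\le\operatorname{osc}(s,\delta)$. The functionals $\chi_i(w)=\chi(\ell(wi),\ell(w))$ change sign under $w\mapsto wi$. Hence
$$\mathbb E\langle\chi_i,p\rangle=\tfrac12\mathbb E\langle\chi_i,p-\tau_ip\rangle\le\tfrac12\operatorname{osc}(s,\delta).\tag{5.1}$$

For $|g|=k\le N$ we have $U_g=A_{x_0}\cdots A_{x_{k-1}}(x_k)$, where $x_0,\dots,x_k$ are the values of $\ell$ along the path from $w$ to $wg$. These values follow the Markov chain. Since the maps $A_x$ are affine and $A_x(\bar x)=x$, successive conditioning gives $\mathbb E[U_g|\ell(w)]=\ell(w)$.

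If $i$ is not the first letter of $g$, then $U_g$ and $\ell(wi)$ are independent given $\ell(w)$, and so
$$\mathbb E\langle\chi_i,U_g\rangle=\mathbb E\langle\chi(Z_1,Z_0),Z_0\rangle=J/2.$$
For the remaining index this expectation is at least $-3$. As $J\le2$, we obtain
$$\frac1d\sum_i\mathbb E\langle\chi_i,p\rangle\ge\frac13\Big(\frac J2-\frac4d\Big).$$
Compare with (5.1) and let $d\to\infty$. □

**Remark 5.2.** Every method that returns feasible points defines a selection when $\varphi=0$. So at a fixed accuracy, and uniformly in $m$, no method improves on the order of stability of operator regularization. In a Hilbert space this order is $\sqrt\delta$. Indeed, $J^2\le2\mathbb E\langle Z_0,Z_0-Z_1\rangle\le2\Delta$, while the simple random walk on $\{0,1/n,\dots,1\}$ with holding at the ends has $J=1/(n+1)$ and $\Delta=1/(n(n+1))$.

**6. Application to optimization over probability measures.** Condition (iii) can be checked in cases where neither a method nor an operator is in sight. For a family $\mathcal F$ of measurable sets put
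$$\|\mu-\nu\|_{\mathcal F}=\sup_{S\in\mathcal F}|\mu(S)-\nu(S)|.$$
The probability measures, regarded as functions on $\mathcal F$, form a convex subset $\mathcal M(\mathcal F)$ of the unit ball of $\ell_\infty(\mathcal F)$.

A family in $\mathbb R^k$ is *semialgebraic* if it consists of the fibres of one semialgebraic subset of some $\mathbb R^p\times\mathbb R^k$. Orthants, half-spaces, balls and sublevel sets of polynomials of bounded degree are examples. We use three standard facts.

- Families defined from semialgebraic ones by first-order formulas are semialgebraic, and the members of a semialgebraic family have a bounded number of connected components [8].
- Semialgebraic families have finite Vapnik–Chervonenkis (VC) dimension [8, Chapter 5].
- If $\mathcal G$ has finite VC dimension and $\gamma>0$, there is an integer $H$ such that, for every probability $\mu$, the family $\mathcal G$ has a $\gamma$-net of at most $H$ members for the distance $\mu(G\triangle G')$ [9].

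**Theorem 6.1.** *If $\mathcal F$ is a semialgebraic family in $\mathbb R^k$, then $\mathcal M(\mathcal F)$ is stabilizable and carries a bounded uniformly monotone operator.*

In particular, 1-Lipschitz convex problems over the measures on a finite subset of $\mathbb R^k$ can be solved with a modulus of stability that does not depend on that subset.

Call a finitely valued exchangeable pair $(\mu_0,\mu_1)$ of Borel probability measures *$\theta$-balanced* if $|\mathbb E[\mu_1(S)|\mu_0]-\mu_0(S)|\le\theta$ for every Borel set $S$. For $k=1$, the next lemma is related to the recurrence of symmetric random walks by increasing homeomorphisms of the line [6].

**Lemma 6.2.** *For every semialgebraic family $\mathcal F$ in $\mathbb R^k$ and every $\eta>0$ there is $\theta>0$ such that every $\theta$-balanced pair satisfies $\mathbb E\|\mu_1-\mu_0\|_{\mathcal F}\le\eta$.*

Proof. We argue by induction, the case $k=0$ being trivial. Subsets of $\mathbb R^{k-1}$ are identified with the cylinders above them, and $(\mu_t)$ is the stationary chain of the pair.

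*Step 1. Reduction to lower sets.* Call $A\subseteq\mathbb R^{k-1}\times\mathbb R$ a lower set if its vertical sections are downward closed. The vertical sections of the members of $\mathcal F$ have at most $K$ components, for some $K$. For $S\in\mathcal F$ and $j\le K$, consider in each section the points lying at or below some point of the first $j$ components. Consider also the same set with the $j$-th component removed. These are lower sets, and the differences of their indicators add up to $1_S$.

Thus $\|\cdot\|_{\mathcal F}\le2K\|\cdot\|_{\mathcal A}$ for a semialgebraic family $\mathcal A$ of lower sets containing $\varnothing$. Choose $A=A(\mu_0,\mu_1)\in\mathcal A$ such that $(\mu_0-\mu_1)(A)\ge\frac12\sup_{\mathcal A}(\mu_0-\mu_1)$. By exchangeability,
$$\mathbb E\|\mu_1-\mu_0\|_{\mathcal F}\le8K\,\mathbb E(\mu_0-\mu_1)(A).\tag{6.1}$$

Fix an integer $R\ge2$. Given $A_1,\dots,A_R\in\mathcal A$, put $A_{R+1}=\mathbb R^k$. Above each $x\in\mathbb R^{k-1}$, order these sets by inclusion of their sections, breaking ties by the index. Let $G_{ij}$ be the set of points $x$ at which $j$ immediately follows $i$. All the sets $G_{ij}$ belong to one semialgebraic family $\mathcal G$ in $\mathbb R^{k-1}$, depending only on $\mathcal A$ and $R$. The disjoint unions $A_i^+=\bigcup_{j\ne i}(A_j\cap G_{ij})$ satisfy
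$$A_i\subseteq A_i^+,\qquad\sum_{i=1}^R(1_{A_i^+}-1_{A_i})\le1,\tag{6.2}$$
because the sum telescopes in each section.

*Step 2. Choice of a time scale.* Put $\gamma=R^{-2}$. Let $G_1,\dots,G_H$ be a $\gamma$-net of $\mathcal G$ for $\mu_0$, with $H$ independent of the pair, and take an integer $L\ge2H/\gamma^2$. Let $\mathcal G'$ consist of the members of $\mathcal G$ and their pairwise symmetric differences.

The projections of a $\theta$-balanced pair to $\mathbb R^{k-1}$ form a $\theta$-balanced pair. By induction we may choose $\theta\le1/(2L2^L)$ so small that $\mathbb E\|\mu_1-\mu_0\|_{\mathcal G'}\le2^{-L}\gamma$. Then
$$\mathbb E\|\mu_t-\mu_s\|_{\mathcal G'}\le\gamma,\qquad0\le s,t\le2^L.\tag{6.3}$$
Apply Lemma 2.5, with ratio 2, to $\xi_t=H^{-1/2}(\mu_t(A\cap G_h))_{h\le H}$. It gives $n\le2^{L-1}$ such that
$$\mathbb E\max_h|(\mu_{2n}-\mu_n)(A\cap G_h)|\le\gamma.$$
If $\mu_0(G\triangle G_h)\le\gamma$, then $\mu_t(G\triangle G_h)\le\gamma+\|\mu_t-\mu_0\|_{\mathcal G'}$. Therefore
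$$\mathbb E\sup_{G\in\mathcal G}|(\mu_{2n}-\mu_n)(A\cap G)|\le5\gamma.\tag{6.4}$$

*Step 3. Several paths with a common endpoint.* Take $R$ copies $(\mu_0^i,\dots,\mu_n^i)$ of the chain that have the same endpoint $\mu_n^i=\nu$ and are independent given $\nu$. Put $A_i=A(\mu_0^i,\mu_1^i)$. By reversibility, for distinct $i,j\le R$ the quadruple $(\mu_0^j,\mu_1^j,\nu,\mu_0^i)$ has the law of $(\mu_0,\mu_1,\mu_n,\mu_{2n})$. So (6.4), or (6.3) when $j=R+1$, gives
$$\mathbb E|(\mu_0^i-\nu)(A_j\cap G_{ij})|\le5\gamma.$$
Consequently
$$\mathbb E\mu_0^i(A_i)\le\mathbb E\mu_0^i(A_i^+)\le\mathbb E\nu(A_i^+)+5/R.$$
Averaging over $i$ and using (6.2), we obtain $\mathbb E\mu_0(A)\le\mathbb E\mu_n(A)+6/R$. Since the pair is balanced, $\mathbb E\mu_n(A)\le\mathbb E\mu_1(A)+n\theta$, and $n\theta\le1/R$. By (6.1), $\mathbb E\|\mu_1-\mu_0\|_{\mathcal F}\le56K/R$, which is at most $\eta$ for large $R$. □

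Proof of Theorem 6.1. Fix $\eta>0$, and choose an integer $M$ such that Lemma 6.2 applies to $1/M$-balanced pairs. Let $(Z_0,Z_1)$ be an exchangeable pair in $\mathcal M(\mathcal F)$ with drift at most $\theta$. Represent each of its values $z$ by a measure $\mu(z)$, and put
$$u(z)=\frac1M\sum_{t=0}^{M-1}\mathbb E[\mu(Z_t)|Z_0=z].$$
Then $\mathbb E[u(Z_1)|Z_0]-u(Z_0)=\frac1M(\mathbb E[\mu(Z_M)|Z_0]-\mu(Z_0))$, so the pair $(u(Z_0),u(Z_1))$ is $1/M$-balanced. Moreover $\mathbb E\|\mathbb E[Z_t|Z_0]-Z_0\|\le t\theta$, which gives $\mathbb E\|u(Z_0)-\mu(Z_0)\|_{\mathcal F}\le M\theta$. Hence $\lambda_{\mathcal M(\mathcal F)}(\theta)\le\eta+2M\theta$, and Theorem 4.1 applies. □

**Example 6.3.** For continuous distribution functions on $[0,1]$, with the uniform norm, an operator can be read off from the two-sample Cramér–von Mises identity (see [12]). Take for $TF$ the probability measure $d(F^2)$. With $H=F-G$, integration by parts and $|dH|\le d(F+G)$ give
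$$\langle TF-TG,F-G\rangle=\frac12\int H^2\,d(F+G)\ge\frac13\|H\|_\infty^3.$$

**7. Limits of regularization by penalties and a set without stable methods.** For a fixed parameter, the scheme $f+\epsilon g+h_\epsilon$ of [14] adds to $f$ a function that does not depend on $f$. We show that Theorem 4.1 has no analogue for such schemes, even with nonconvex penalties.

**Proposition 7.1.** *Let $x_1,\dots,x_{2^n}\in B_X$ and $a>0$. Suppose that, for each $j<2^n$, the convex hulls of $\{x_i:i\le j\}$ and $\{x_i:i>j\}$ are at distance at least $a$. Let $D$ be the convex hull of all these points, and let $h:D\to\mathbb R$ be any function. Suppose that, for every convex 1-Lipschitz $f$ on $D$, the function $f+h$ has a minimizer $x(f)$ which is an $a/12$-minimizer of $f$. If $0<\delta\le2$ and*
$$\sup_D|f-f'|\le\delta\ \Longrightarrow\ \|x(f)-x(f')\|\le a/12,$$
*then $\delta\le16/(an)$.*

Proof. Put $v(f)=\min_D(f+h)$. For a dyadic block $I$ of indices, let $f_I$ be the distance to $\operatorname{conv}\{x_i:i\in I\}$. If $I$ is not a singleton, one of its halves $I'$ satisfies $f_{I'}(x(f_I))\ge a/2$.

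Let $f=f_I+\frac\delta2(f_{I'}-f_I)$ and $x=x(f)$. Since $0\le f_{I'}-f_I\le2$, we have $\|x-x(f_I)\|\le a/12$. Hence $f_I(x)\le a/6$ and $f_{I'}(x)\ge5a/12$, and
$$v(f_{I'})\ge v(f)\ge v(f_I)+\delta a/8.$$
This can be repeated $n$ times. The total increase is at most 2, because $0\le f_I\le2$. □

**Remark 7.2.** If $\mathcal F$ is the family of half-spaces in $\mathbb R^k$, $k\ge1$, then Dirac masses at $2^n$ points along a line satisfy the separation hypothesis with $a=1$, for every $n$. Thus exact minimization with a penalty cannot stabilize $\mathcal M(\mathcal F)$, even if the penalty depends on the constraint set. By Theorem 6.1, operator regularization does.

The order structure used in Lemma 6.2 cannot be replaced by a bound on the VC dimension.

**Example 7.3.** *There is a family $\mathcal F$ of finite VC dimension on a countable set such that $\mathcal M(\mathcal F)$ is not stabilizable.*

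Take the disjoint union of finite 3-regular graphs $G_N$, $N\ge1$, of girth greater than $20N$. For an oriented edge $(a,a')$ of $G_N$, let $S_{a,a'}$ be the set of vertices within distance $N$ of $a'$ that are closer to $a'$ than to $a$. These sets form $\mathcal F$.

A nonempty shattered set lies in a member of $\mathcal F$, inside some $G_N$. All the members meeting it lie, together with their edges, in one ball of radius $4N+1$. This ball is an isometrically embedded tree. In it, each of these members is the intersection of a ball with one side of an edge. In a tree, balls shatter no three points and sides of edges shatter no four points. The VC dimension of $\mathcal F$ is therefore finite.

Let $\rho_k(a)$ be the uniform measure on the sphere of radius $k$ about $a\in G_N$, and put $u(a)=\frac1N\sum_{k=1}^N\rho_k(a)$. Then
$$u(a')(S_{a,a'})=2/3,\qquad u(a)(S_{a,a'})=1/3.$$
The mean of $\rho_k(a')$ over the neighbours $a'$ of $a$ is $\frac23\rho_{k+1}(a)+\frac13\rho_{k-1}(a)$. So the mean of $u(a')$ differs from $u(a)$ by at most $1/N$ on every set. For a uniformly chosen oriented edge, the pair $(u(a),u(a'))$ has jump at least $1/3$ and drift at most $1/N$. Condition (iii) fails.

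**Remark 7.4.** The same pairs, measured in the $\ell_1$ norm, show that $B_X$ is not stabilizable when $X$ contains the spaces $\ell_1^n$ uniformly. It is stabilizable when $X$ is superreflexive, by uniformly convex renorming [11]. We do not know whether the absence of uniform copies of $\ell_1^n$ is sufficient.
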